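# Attention-Only Flows for Graph Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Izermine et al. (2026) proved that a two-layer Transformer can define a flow that solves directed graph reachability. Most of their proof goes into caching the prompt exactly: five token-gated heads approximate hard attention, and a threshold MLP erases the error. We give a simpler proof in which no error arises. If one head places half of its attention on a target and spreads the other half uniformly, then twice its output minus that of a uniform head is exactly the target's value. Two uses of this identity store all the edges and initialize the flow. The first layer has three softmax heads and no MLP, and its analysis contains no estimates.

## 1 Introduction

A flow model computes its answer by integrating a velocity field, so a natural question is which computations a small network can express through such a field. Izermine et al. (2026, Theorem 1) give an answer for graph reachability. Their two-layer Transformer reads an edge list and produces a velocity proportional to the adjacency operator applied to the state. The resulting flow counts walks from the root.

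Solving this linear flow takes a few lines. The work lies in obtaining the adjacency operator *exactly*, since softmax gives positive weight to every visible position. The existing proof follows Zhu et al. (2025a). A separation lemma for sinusoidal encodings supports an attention-chooser lemma, in which two large gains direct a head either to a fixed offset or to an attention sink, depending on the current token. Five choosers fill the cache approximately, and a threshold MLP rounds the result.

We replace this chain with two observations. (i) Unwanted attention can be left large, provided that it is uniform, because another head can then subtract it. (ii) After its first token, the whole prompt splits into triples, including the question. Applying one copy rule to every triple both stores the edges and moves the root to the answer position, so no attention pattern needs to depend on a token. The separation lemma, the chooser lemma, the leakage bounds and the MLP all drop out.

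## 2 Background

### 2.1 The reachability task

**Graph and prompt.** The vocabulary has $V$ tokens. Five of them, $\langle s\rangle,\langle e\rangle,\langle Q\rangle,\langle R\rangle,\langle A\rangle$, are special, and the rest are vertex labels. An instance consists of a directed graph $\mathcal G$ on at most $n_{\max}$ labels, a root $r$, and candidates $c_1,c_2$. The edges $u_a\to v_a$, for $1\le a\le m$, are distinct, and loops and cycles are allowed. One candidate, $c_{i^\star}$, is reachable from $r$ and the other is not. The prompt is

$$
(w_1,\dots,w_T)=\big(\langle s\rangle,\ \ u_1,v_1,\langle e\rangle,\ \ \dots,\ \ u_m,v_m,\langle e\rangle,\ \ \langle Q\rangle,c_1,c_2,\ \ \langle R\rangle,r,\langle A\rangle\big).
$$

Its length is $T=3m+7\le T_{\max}:=3n_{\max}^2+7$. Let $\mathrm W_k(r,v)$ count the walks from $r$ to $v$ with $k$ edges.

**Representation.** As in the original theorem, the token embeddings $\phi_w\in\mathbb R^{d_{\rm te}}$ are orthonormal. The adjacency operator is

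$$
A_{\mathcal G}=\sum_{a=1}^m\phi_{v_a}\phi_{u_a}^\top .
$$

### 2.2 The two-layer model

**Caching layer.** The state $h_i$ at position $i$ starts with $\phi_{w_i}$ in a content slot, zeros in its buffers, and an encoding $p_i\in\mathbb R^{d_{\rm pe}}$ in a positional slot. A causal softmax head forms $q_i=W_Qh_i$ and $k_j=W_Kh_j$, and adds to $h_i$ the vector

$$
W_O\sum_{j\le i}s_{ij}W_Vh_j,\qquad s_{ij}=\frac{\exp\langle q_i,k_j\rangle}{\sum_{j'\le i}\exp\langle q_i,k_{j'}\rangle}.
$$

The first layer consists of parallel heads of this kind, optionally followed by a position-wise MLP. It runs once, and the content it leaves at position $T$ is the initial answer state $z_0$.

**Linear-attention layer.** The second layer is one head with $\langle q_i,k_j\rangle$ in place of $s_{ij}$ (Katharopoulos et al., 2020). At time $t$, the content slot at position $T$ holds $z_t$, and the head's output in that slot is the velocity $\dot z_t$.

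## 3 A Reachability Flow Without Thresholding

> **Theorem 1 (Existence; Izermine et al., 2026).** Given the vocabulary, $n_{\max}$ and $\lambda>0$, there is a single Transformer, made of a caching layer and a linear-attention layer, whose answer state on every instance obeys
> $$\dot z_t=\lambda A_{\mathcal G}z_t,\qquad z_0=\phi_{\langle A\rangle}+\phi_r. \tag{1}$$
> For each vertex $v$,
> $$\langle\phi_v,z_1\rangle=\sum_{k\ge0}\frac{\lambda^k}{k!}\,\mathrm W_k(r,v), \tag{2}$$
> and this number is positive if and only if $r$ reaches $v$. The candidate with the higher score is thus $c_{i^\star}$, and
> $$\langle\phi_{c_{i^\star}},z_1\rangle-\langle\phi_{c_{3-i^\star}},z_1\rangle\ \ge\ \delta:=\min_{0\le k\le n_{\max}-1}\frac{\lambda^k}{k!}. \tag{3}$$

Appendix A proves the theorem with three softmax heads, one buffer and no MLP. We take $p_1,\dots,p_{T_{\max}}$ to be any linearly independent vectors. One-hot encodings qualify, as do the sinusoidal encodings of the original construction when its free parameter $d_{\rm pe}$ is at least $T_{\max}$ (Appendix B.1).

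**Why the copy is exact.** Position $i$ sees $i$ positions. Give a target the logit $\log(i+1)$ and the others the logit $0$. The softmax denominator is then $2i$, so each position receives $1/(2i)$ and the target receives an additional $1/2$. Doubling these weights and subtracting the uniform weights $1/i$ leaves only the target.

**Why one rule covers the prompt.** The last position of each triple copies the first token of the triple into its buffer and adds the second to its content. Special tokens are copied as zero. An edge triple then supplies its source as a key and its target as a value. The two question triples begin with special tokens, so their keys vanish. In the final triple, the same rule adds $\phi_r$ to $\phi_{\langle A\rangle}$.

**Remark 2 (Consequences).** Our velocity equals $\lambda A_{\mathcal G}z$ for every $z\in\mathbb R^{d_{\rm te}}$, including states off the trajectory. The results of Izermine et al. on Euler steps and noisy initialization depend only on this field and on $z_0$, so they hold for our network too.

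## 4 Related work

**Graph search with Transformers.** The prompt format and the plan of caching edges before propagating along them are due to Zhu et al. (2025a). Zhu et al. (2025b) analyze a linear second layer, taking the cache as given. Theorem 1 and its deduction from the cache are due to Izermine et al. (2026), and Appendices A.3 and A.4 follow their argument. Our contribution is the first layer. For depth-first search, Ma and Sojoudi (2026) combine linear heads with a predecessor-copy layer. That layer uses a leakage parameter and a ReLU, and copies only up to a factor close to one. They also represent special tokens by zero, and their deeper model uses a positional indicator of period three.

**Hard attention from softmax.** The standard method scales the logits and then rounds with an MLP (Yang et al., 2025). Back de Luca et al. (2024) use one-hot positions to approximate arbitrary hard-attention patterns. We use the same freedom to prescribe logits.

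**Subtracting heads.** Cancellation between heads is an existing idea. Von Oswald et al. (2023, Appendix A.9) subtract a second head to approximately remove the offset that softmax introduces, and Ye et al. (2024) subtract attention maps to reduce noise. The closest exact result we know is by de Feo (2026), who recovers all visible tokens by inverting a matrix of softmax weights, using at least one head evaluation per token. Lemma 3 retrieves a single prescribed token at each position, for which two heads suffice.

## 5 Limitations

The cancellation uses a positional slot of dimension at least $T_{\max}$, whereas the original construction works with any even $d_{\rm pe}\ge2$. Theorem 1 places no condition on this dimension. When a narrow stream is wanted, Appendix B.3 produces the same cache for every such $d_{\rm pe}$, using two heads and one rounding step. All identities are over the reals, and with sinusoidal encodings the matrices in Lemma 3 may have large entries. We make no claim about which weights training finds.

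## 6 Conclusion

The reachability flow can be built from attention alone. A uniform head cancels the unwanted weight of two copying heads, and the triple structure of the prompt makes token gating unnecessary.

## Appendix Overview

- Appendix A is the complete proof of Theorem 1. It invokes no result from the works above.
- Appendix B treats other architectural choices and is not needed for the theorem.

## A Construction and Proofs

### A.1 Exact copying

Fix linearly independent encodings $p_1,\dots,p_{T_{\max}}$, and let $e_1,\dots,e_{T_{\max}}$ be the standard basis of $\mathbb R^{T_{\max}}$.

**Lemma 3 (Exact copy).** Choose a target $\pi(i)\in\{1,\dots,i\}$ for each $i\le T_{\max}$. There is a causal softmax head whose attention weights, on every prompt, satisfy

$$
2s_{ij}-\frac1i=\mathbf 1[j=\pi(i)]\qquad(j\le i).
$$

*Proof.* A linear map can be prescribed freely on linearly independent vectors. We can therefore choose $W_Q$ and $W_K$, reading only the positional slot, so that

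$$
q_i=\log(i+1)\,e_{\pi(i)},\qquad k_j=e_j .
$$

Then $\exp\langle q_i,k_j\rangle=1+i\,\mathbf 1[j=\pi(i)]$. These numbers sum to $2i$ over $j\le i$, so $s_{ij}=\frac1{2i}+\frac12\mathbf 1[j=\pi(i)]$. ∎

### A.2 Layer 1: collecting triples

We write states as (content, buffer, position), so that initially $h_i=(\phi_{w_i},0,p_i)$. Let $\Pi$ be the orthogonal projection onto the span of the embeddings of all vertex labels in the vocabulary, and put $x_j=\Pi\phi_{w_j}$. Thus $x_j=\phi_{w_j}$ at a vertex and $x_j=0$ at a special token. In particular, $x_1=0$.

**Lemma 4 (Cache).** There is a layer of three causal softmax heads, independent of the instance, after which:

1. for $1\le a\le m$, position $3a+1$ has content $\phi_{\langle e\rangle}+\phi_{v_a}$ and buffer $\phi_{u_a}$;
2. every other position has buffer $0$;
3. position $T$ has content $\phi_{\langle A\rangle}+\phi_r$.

*Proof.* The triples end at positions $4,7,10,\dots$. For $\ell=1,2$, set $\pi_\ell(i)=i-\ell$ at these positions and $\pi_\ell(i)=1$ elsewhere. Let heads 1 and 2 be given by Lemma 3 for $\pi_1$ and $\pi_2$. Head 3 has $W_Q=0$, so its weights are $1/i$. All three heads use the values $x_j$, and their output maps are, respectively,

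$$
y\mapsto(2y,0,0),\qquad y\mapsto(0,2y,0),\qquad y\mapsto(-y,-y,0).
$$

By Lemma 3, the state at position $i$ becomes

$$
\big(\phi_{w_i}+x_{\pi_1(i)},\ \ x_{\pi_2(i)},\ \ p_i\big).
$$

If $i$ does not end a triple, its buffer is $x_1=0$. At the end of a triple, the formula gives:

| Triple | Content | Buffer |
|---|---|---|
| $u_a,\ v_a,\ \langle e\rangle$ | $\phi_{\langle e\rangle}+\phi_{v_a}$ | $\phi_{u_a}$ |
| $\langle Q\rangle,\ c_1,\ c_2$ | $\phi_{c_2}+\phi_{c_1}$ | $0$ |
| $\langle R\rangle,\ r,\ \langle A\rangle$ | $\phi_{\langle A\rangle}+\phi_r$ | $0$ |

This proves all three claims. ∎

### A.3 Layer 2: the velocity

The linear head takes the content as its query, the buffer as its key, and $\lambda\Pi$ applied to the content as its value. It writes to the content slot. By Lemma 4, the keys vanish everywhere except at the edge tokens, and in particular at position $T$. For any answer state $z$, the output at position $T$ is therefore

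$$
\sum_{a=1}^m\langle z,\phi_{u_a}\rangle\,\lambda\phi_{v_a}=\lambda A_{\mathcal G}z. \tag{4}
$$

### A.4 Proof of Theorem 1

The weights above were chosen without reference to the instance. Equation (4) and Lemma 4(3) give (1), whose unique solution is $z_t=e^{\lambda tA_{\mathcal G}}z_0$.

By orthonormality, $A_{\mathcal G}$ annihilates $\phi_{\langle A\rangle}$ and sends the embedding of a vertex to the sum of the embeddings of its out-neighbors. Induction on $k$ gives $A_{\mathcal G}^k\phi_r=\sum_v\mathrm W_k(r,v)\phi_v$, and the exponential series yields (2).

If $v$ is unreachable, every term of (2) is zero. If $v$ is reachable, the terms are nonnegative, and a shortest path from $r$ to $v$ has some length $k\le n_{\max}-1$. The $k$-th term is then at least $\lambda^k/k!\ge\delta>0$. Applying these two cases to the candidates proves (3). ∎

## B Architectural Variants

### B.1 Sinusoidal encodings

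Izermine et al. take $d_{\rm pe}$ even, $M=T_{\max}+4$, $\omega=M^{-2/d_{\rm pe}}$, and

$$
p_j=\big(\cos(j\omega^k),\ \sin(j\omega^k)\big)_{k=1}^{d_{\rm pe}/2}.
$$

Suppose that $d_{\rm pe}\ge T_{\max}$ and $\sum_{j=1}^{T_{\max}}\alpha_jp_j=0$ with real $\alpha_j$. The polynomial $\sum_j\alpha_jX^{j-1}$ then vanishes at the $d_{\rm pe}$ points $\exp(\pm\sqrt{-1}\,\omega^k)$, which are distinct because $0<\omega<1$. Its degree is below $T_{\max}$, so every $\alpha_j$ is zero. These encodings are thus linearly independent, and Appendix A applies to them.

### B.2 Bidirectional attention

Without a mask, the uniform weight $1/T$ depends on the prompt length. We replace it with

$$
\mu_j=2^{-j}\big(1+\mathbf 1[w_j=\langle A\rangle]\big),
$$

which sums to $1$ over $j\le T$ on every prompt. Give all three heads the keys $(e_j,\langle\phi_{\langle A\rangle},\phi_{w_j}\rangle)$. For $\ell=1,2$, prescribe the queries

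$$
q_i=\Big(\sum_{j\le T_{\max}}\log\big(2^{-j}+\mathbf 1[j=\pi_\ell(i)]\big)\,e_j,\ \ \log2\Big).
$$

Head 3 uses the same queries without the indicator, so its weights are $\mu_j$. Since $\pi_\ell(i)\ne T$, head $\ell$ has unnormalized weights $\mu_j+\mathbf 1[j=\pi_\ell(i)]$, which sum to $2$. Hence $2s_{ij}-\mu_j=\mathbf 1[j=\pi_\ell(i)]$, and the rest of Appendix A is unchanged.

### B.3 Small positional dimension

Take the encodings of Appendix B.1 with any even $d_{\rm pe}\ge2$. We obtain the three conclusions of Lemma 4 from two heads and standard ReLU rounding (Yang et al., 2025), in width $4d_{\rm te}+d_{\rm pe}$. The same weights work with or without the causal mask.

The last two coordinates of $p_j$ are $(\cos(j/M),\sin(j/M))$. By rotating and scaling the query, give head $\ell\in\{1,2\}$ the logits

$$
\beta\cos\frac{i-\ell-j}{M},\qquad \beta=\frac{\log(3M)}{1-\cos(1/M)}.
$$

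Let it write $y_i^\ell=\sum_js_{ij}x_j$ to its own scratch slot. For $i>\ell$, each of the fewer than $M$ positions $j\ne i-\ell$ has at most $1/(3M)$ times the weight of $i-\ell$. Hence $s_{i,i-\ell}\ge3/4$. For a vertex label $v$, the coefficient $\langle\phi_v,y_i^\ell\rangle$ is then at least $3/4$ if $w_{i-\ell}=v$, and at most $1/4$ otherwise.

The function $\rho(s)=\operatorname{ReLU}(2s-\tfrac12)-\operatorname{ReLU}(2s-\tfrac32)$ equals $0$ for $s\le1/4$ and $1$ for $s\ge3/4$. Put $g_i=\langle\phi_{\langle e\rangle}+\phi_{\langle A\rangle},\phi_{w_i}\rangle\in\{0,1\}$. One hidden ReLU layer computes

$$
F_i^\ell=\sum_{\text{vertex labels }v}\rho\big(\langle\phi_v,y_i^\ell\rangle+g_i-1\big)\,\phi_v .
$$

If $g_i=0$, every argument of $\rho$ is at most $0$, so $F_i^\ell=0$. If $g_i=1$, then $i\ge4$ and $F_i^\ell=x_{i-\ell}$. Adding $F_i^1$ to the content and $F_i^2$ to the buffer gives the first and third rows of the table in Appendix A.2 and leaves all other buffers zero. Appendices A.3 and A.4 then apply as written.
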